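\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}

\begin{document}

\title{The moment zeta function and Amari's learning curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amari's universal theorem says that the logarithmic loss of a
\emph{regular} noise-free classifier with $d$ parameters is asymptotic
to $d/n$ after $n$ examples. Multilayer networks are not regular. We
find the corresponding law for every machine and teacher definable in
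$\Rae$, however singular. This includes ReLU and sigmoid networks with
Gaussian or uniform weights and inputs. The number $d$ is replaced by
$\lambda$, where $1/\lambda$ is the abscissa of convergence of Rivin's
\emph{moment zeta function}. For $0<\lambda<\infty$ we also show that
the error of a random consistent classifier is asymptotic to
$\gamma/n$, and that the possible values of $\gamma$ are exactly those
between $\lambda/(1+\lambda)$ and $\lambda$.
\end{abstract}
\maketitle

\section*{Introduction}

How well does a learner predict the next label, after seeing $n$
examples labelled without error? Amari \cite{amari} gave an answer
which depends on nothing but the number $d$ of parameters: the expected
logarithmic loss is asymptotic to $d/n$. His argument needs the
teacher's parameter to be unique and nondegenerate, and this fails for a
network with a superfluous unit. For \emph{noisy} analytic machines the
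same difficulty was overcome by Watanabe \cite{wat}. His theory rests on
an analytic log-likelihood, and the log-likelihood of a noise-free
machine takes only the values $0$ and $-\infty$. As far as we know, the
learning curve of singular noise-free machines has remained undetermined.

We determine it using an idea from Rivin's analysis of the batch learner
\cite{rivin}. He describes a family of concepts by their \emph{overlaps}
with the teacher, and reads the speed of learning from the moments $m_n$
of the overlap distribution, collected in the series
$\zeta(s)=\sum_n m_n^s$. His precise results assume that joint overlaps
factor. For a network they need not. We show that, in place of
factoring, it is enough that they do not oscillate from one scale to the
next, and that for the usual machines they cannot.

In the following statement $e_n$ is the expected logarithmic loss, $g_n$
is the expected error of a random consistent concept, and
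$a_n=1-m_{n+1}/m_n$ is the annealed approximation to $g_n$. Tame
machines are defined in Section \ref{model}.

\begin{itheorem}\label{main}
For every tame machine the limit
$\lambda=\lim_{n\to\infty}\log(1/m_n)/\log n$ exists in $[0,\infty]$, so
that $\zeta$ has abscissa of convergence $1/\lambda$. Furthermore:
\begin{itemize}
\item In all cases, $ne_n\to\lambda$.
\item If $\lambda<\infty$, then $ng_n$ has a limit $\gamma$, and
$$\frac{\lambda}{1+\lambda}\le\gamma\le\lambda .$$
Every such pair $(\lambda,\gamma)$ with $\lambda>0$ comes from a tame
machine.
\item If $\lambda<\infty$, then $na_n\to\lambda$. The equality
$\gamma=\lambda$ holds if and only if the concepts are asymptotically
independent (Definition \ref{indep}).
\end{itemize}
\end{itheorem}

The main point is the existence of the limits. The averaged statement
$\sum_{j<n}e_j\sim\lambda\log n$ is much easier, and does not imply it.
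Indeed, Theorem \ref{wild} gives a machine, not tame, whose concepts are
intervals and whose overlaps are uniformly distributed, for which
$ne_n$ has no limit.

We describe the learners below. Section \ref{model} sets up the model and
Section \ref{previous} reviews earlier work. Section \ref{general}
contains the estimates which do not need tameness, and Section
\ref{tame} shows what tameness provides. Sections \ref{finite} and
\ref{infinite} treat finite and infinite $\lambda$, and Section
\ref{range} finds the range of $\gamma$. In Section \ref{networks} we
compare large ReLU networks with small ones.

\subsection*{Bayes Learning and Gibbs Learning}
The student starts with a prior distribution on concepts, and strikes
out every concept which contradicts an example. Those that remain form
the \emph{version space}, and the prior conditioned on the version space
is the \emph{posterior}. The \emph{Bayes learner} gives each label of a
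new input its posterior probability. Its logarithmic (or entropic) loss
is minus the logarithm of the probability given to the correct label.
The \emph{Gibbs learner} draws one concept from the posterior and uses
it. Equivalently, it draws concepts from the prior until it finds one in
the version space, a procedure also called \emph{guess and check}.

\subsection*{The Annealed Approximation}
The losses of both learners are functions of the ratio between the prior
masses of two successive version spaces. The expected masses are the
moments $m_n$ and $m_{n+1}$. The \emph{annealed approximation} of
statistical physics \cite{sst} replaces each mass by its expectation.
For $0<\lambda<\infty$, Theorem \ref{main} says that this is
asymptotically exact for the Bayes learner, and that it overestimates the
error of the Gibbs learner by a factor between $1$ and $1+\lambda$.

\section{The mathematical model}\label{model}

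The inputs $x_1,x_2,\dots$ are independent, with law $\mu$ on $\R^q$.
Concepts are indexed by $w\in\R^d$, and the prior is a probability
measure $\pi$. The teacher is fixed. Let $E$ be the Borel set of pairs
$(w,x)$ such that the concept $w$ and the teacher give $x$ different
labels, and let $E_w=\{x:(w,x)\in E\}$. We call $(\mu,\pi,E)$ a
\emph{machine}. The \emph{error}, the \emph{overlap} and the
\emph{joint overlaps} are
$$\eps(w)=\mu(E_w),\qquad p_w=1-\eps(w),\qquad
p_{w_1\dots w_N}=1-\mu(E_{w_1}\cup\dots\cup E_{w_N}).$$
Put
$$H(t)=\pi(\eps\le t),\qquad h_n=H(1/n),\qquad m_n=\int p_w^n\,d\pi(w).$$
As part of the definition of a machine, we require that the student be
able to approximate the teacher: $H(t)>0$ for every $t>0$.

The version space is $V_n=\{w:x_1,\dots,x_n\notin E_w\}$, and its mass
is $Z_n=\pi(V_n)$. Thus $\E Z_n=m_n$. By Lemma \ref{lower} below,
$Z_n>0$ almost surely. We write $\langle\cdot\rangle_n$ for the posterior
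average, and set
$$D_n=1-\frac{Z_{n+1}}{Z_n},\qquad L_n=\log\frac{Z_n}{Z_{n+1}} .$$
The conditional mean of $D_n$ given $x_1,\dots,x_n$ is
$\langle\eps\rangle_n$. The two learning curves are
$$e_n=\E L_n,\qquad g_n=\E D_n=\E\langle\eps\rangle_n,$$
and $g_n\le e_n$.

The structure $\Ran$ is the ordered real field with the analytic
functions restricted to compact boxes, and $\Rae$ is obtained by adding
the exponential function on all of $\R$ (see \cite{dmm}). Unless we say
otherwise, \emph{definable} means first-order definable in $\Rae$, with
real parameters.

\begin{definition}
A machine is \emph{tame} if $E$ is definable and $\mu$ and $\pi$ have
definable densities with respect to Lebesgue measure.
\end{definition}

Anything computed by a fixed finite circuit of arithmetic operations,
comparisons, roots, exponentials and logarithms is definable. So student
and teacher may be networks with ReLU, sigmoid or threshold units, or with
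softmax attention, and the densities may be Gaussian, or uniform on a box.
We assume no smoothness, compactness or identifiability.

\begin{example}
Suppose that $\eps(w)$ is comparable to $|w-w_0|$ near $w_0$ and bounded
away from zero elsewhere, and that the prior density is continuous and
positive at $w_0$. Then $H(t)$ is comparable to $t^d$, and $\lambda=d$
(see Lemma \ref{regvar}). This is Amari's case. If instead the concepts
are axis-parallel boxes in $[0,1]^q$ with independent uniform endpoints,
the inputs are uniform, and the teacher is the empty set, then $H(t)$ is
comparable to $t\log^{q-1}(1/t)$. Here $\lambda=1$ although $d=2q$.
Finally, let $x$ and $w$ be uniform on $[-1,1]$ and let $a,b$ be odd
positive integers. The student $\operatorname{sign}(x^a-w^b)$ with
teacher $\operatorname{sign}x$ has $\lambda=a/b$. So $\lambda$ may be
fractional, and may exceed $d$.
\end{example}

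\section{Previous results}\label{previous}

For regular machines, the law $d/n$ is due to Amari \cite{amari}, and its
noisy counterpart $d/(2n)$ to Amari and Murata \cite{am}. Watanabe
\cite{wat} replaced $d/2$ by a volume exponent for singular analytic
models with noise. Our $\lambda$ is the noise-free analogue of his
exponent, but the proof does not use resolution of singularities. Amari,
Fujita and Shinomoto \cite{afs} obtained a $1/n$ law for the Gibbs error
within the annealed approximation.

For general families of concepts, Haussler, Kearns and Schapire \cite{hks}
related $e_n$ and $g_n$ to the ratio $Z_{n+1}/Z_n$, and bounded them in
terms of the VC dimension when the teacher is drawn from the prior.
Haussler and Opper \cite{ho} estimated the \emph{cumulative} logarithmic
loss through Laplace transforms of distances to the teacher. Lemma
\ref{tails}(b) is an estimate of this kind.

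Belcher, Marcu and Pr\"ugel-Bennett \cite{bmp} describe generalization by
the distribution of $\eps$. They observe that the annealed approximation
is conservative, and they pose the problem of estimating, for complex
models, the correction due to fluctuations. Theorem \ref{main} determines
the possible size of this correction for noise-free machines as
$n\to\infty$. It does not address moderate sample sizes, which also
concern those authors.

For ReLU networks, the results known to us are upper bounds. Buzaglo et
al.\ \cite{buz} and Madhow and Wang \cite{mw} bound the error of guess and
check with a small teacher. Their bounds hold for finite $n$, which ours
do not, but they grow with the size of the student. For noisy data,
Nagayasu and Watanabe \cite{nw} bound the cumulative loss by a multiple of
$\log n$ depending only on the teacher (for bounded inputs), and Wang and
Yang \cite{wy} give risk bounds of order $(\log n)/n$. The passage from
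cumulative to instantaneous loss in \cite{nw} is made under the assumption
that the latter has an asymptotic expansion. Theorem \ref{main} supplies
this step in the noise-free setting. We make no claim about noisy data.

\section{General bounds on the version space}\label{general}

Tameness is not used in this section.

\begin{lemma}\label{lower}
Let $s>0$ and $B=\{\eps\le s/n\}$. With probability at least $1-2s$ we
have $\pi(B\cap V_n)\ge\pi(B)/2$.
\end{lemma}
\begin{proof}
A concept in $B$ is eliminated with probability at most $s$. Apply
Markov's inequality to $\pi(B\setminus V_n)$.
\end{proof}

We call a machine \emph{doubling} if there is $A\ge2$ such that
$H(2t)\le AH(t)$ for all $t>0$. With $\kappa=\log_2A$, this gives
\begin{equation}\label{potter}
H(at)\le Aa^{\kappa}H(t)\qquad(a\ge1).
\end{equation}

\begin{lemma}\label{tails}
For a doubling machine there are $C,c>0$ such that the following hold for
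all $n\ge2$ and $u\ge0$.
\begin{itemize}
\item[(a)] $\int_{n\eps\ge u}(1+n\eps)\,p_w^n\,d\pi\le Ce^{-u/2}h_n$, and
$h_n/4\le m_n\le Ch_n$.
\item[(b)] $\PP(|\log(Z_n/h_n)|>u)\le Ce^{-cu}$.
\item[(c)] $\E\langle\mathbf 1\{n\eps\ge u\}\rangle_n\le Ce^{-cu}$.
\item[(d)] $n\,\PP(L_n>u)\le Ce^{-cu}$, provided $u\ge\log 4A$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Where $n\eps\ge u$ we have $p_w^n\le e^{-u/2}e^{-n\eps/2}$. By
(\ref{potter}),
$$\int(1+n\eps)e^{-n\eps/2}\,d\pi
\le\sum_{i\ge1}(1+i)e^{-(i-1)/2}H(i/n)\le Ch_n .$$
This proves the first inequality, and $u=0$ gives $m_n\le Ch_n$. Also
$m_n\ge(1-1/n)^nh_n\ge h_n/4$.

(b) The upper tail follows from (a) and Markov's inequality. For $s\le1$
we have $H(s/n)\ge s^\kappa h_n/A$, so Lemma \ref{lower} gives
$\PP(Z_n<s^\kappa h_n/(2A))\le2s$.

(c) The left side is at most
$$\PP(Z_n<e^{-u/4}h_n)+\frac{e^{u/4}}{h_n}\int_{n\eps\ge u}p_w^n\,d\pi,$$
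and we apply (b) and (a).

(d) Define $s\in(0,1]$ by $e^u=4As^{-\kappa-1}$, and let
$B=\{\eps\le s/n\}$. Let $\mathcal B$ be the event that
$\pi(B\cap V_n)<\pi(B)/2$ or $Z_n>h_n/s$. It depends only on the first
$n$ inputs, and $\PP(\mathcal B)\le Cs$. Let $\mathcal C$ be the event
that $\pi\{w\in B:x_{n+1}\in E_w\}>\pi(B)/4$. By Markov's inequality,
$\PP(\mathcal C)\le4s/n$.

If neither event occurs, then $Z_{n+1}\ge\pi(B)/4\ge s^\kappa h_n/(4A)$
and $Z_n\le h_n/s$, so $L_n\le u$. Moreover, $L_n>u$ forces $D_n>1/2$,
which has conditional probability at most $2\langle\eps\rangle_n$ given
the first $n$ inputs. Therefore
$$n\,\PP(L_n>u)\le4s+2\,\E\big[\mathbf 1_{\mathcal B}\langle n\eps\rangle_n\big]
\le C\sqrt s,$$
by the Cauchy--Schwarz inequality and (c).
\end{proof}

The next lemma adapts the observation of \cite{rivin} that a set of
concepts survives at least as long as its member with the largest overlap.

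\begin{lemma}\label{record}
Let $T_n$ be the minimum of $n$ independent uniform variables on $[0,1]$.
For every machine,
$$g_n\ge\E\left[T_n\int_0^1\left(1-\frac{H(aT_n)}{H(T_n)}\right)da\right].$$
\end{lemma}
\begin{proof}
Draw $w_1,w_2,\dots$ from $\pi$, independently of each other and of the
inputs. The Gibbs learner returns the first one which lies in $V_n$. Fix
$s\in(0,1)$ and let $\sigma$ be the first index with
$\eps(w_\sigma)\le s$. Let $Y=\min_{i<\sigma}\eps(w_i)$, with $Y=1$ if
$\sigma=1$. If a concept attaining this minimum lies in $V_n$, the learner
stops before $\sigma$ and has error greater than $s$. So the error exceeds
$s$ with probability at least $\E(1-Y)^n=\PP(Y\le T_n)$, where $T_n$ is
independent of $Y$.

For $s\le y<1$, the event $Y>y$ says that the first draw with error at
most $y$ has error at most $s$. Its probability is $H(s)/H(y)$. Hence
$$\PP(Y\le T_n)=\E\big[(1-H(s)/H(T_n))\mathbf 1\{s\le T_n\}\big].$$
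Integrate over $s$ and substitute $s=aT_n$.
\end{proof}

\section{Tame concepts}\label{tame}

Overlaps are integrals of definable functions. For subanalytic integrands,
such integrals are definable in $\Rae$ \cite{clr}. With exponentials
present they need not be, and we shall have to integrate repeatedly. An
approximate statement is enough for our purposes.

\begin{definition}
A function $\phi:\R^m\to[0,\infty]$ is \emph{nearly definable} if for
every $\eta>0$ there is a definable $\psi:\R^m\to[0,\infty]$ with
$\psi\le\phi\le(1+\eta)\psi$.
\end{definition}

Sums, products and quotients (with nonzero denominator) of finite nearly
definable functions are nearly definable. A definable function of one
variable is monotone near $0^+$ and near $+\infty$. Consequently
\emph{a nearly definable function of one variable has limits in
$[0,\infty]$ at $0^+$ and at $+\infty$.}

\begin{lemma}\label{integrate}
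If $\phi(t,x)$ is nearly definable on $\R^m\times\R^l$, then
$\int\phi(t,x)\,dx$ is nearly definable on $\R^m$.
\end{lemma}

The proof is Rosenlicht's asymptotic integration in Hardy fields of finite
rank \cite{ros1,ros2}, carried out with parameters. In an elementary
extension of $\Rae$, call an element \emph{bounded} if its absolute value
is less than some real number, \emph{infinitesimal} if its absolute value
is less than every positive real number, and a \emph{unit} if it is
bounded and not infinitesimal. We use three published facts.
\begin{itemize}
\item[(F1)] The structure $\Rae$ is o-minimal \cite{dmm}. In particular,
it and $\Ran$ have $C^1$ cell decompositions and definable choice
\cite{vdd}.
\item[(F2)] Every definable function is given piecewise by finitely many
compositions of $\Ran$-definable functions, $\exp$ and $\log$
\cite[Corollary 4.7]{dmm}.
\item[(F3)] Let $K_1\subseteq K_2$ be subfields of an elementary extension
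which are closed under $\Ran$-definable functions. Suppose that $K_2$ is
generated under these functions by $K_1$ and one element. Then the
quotient of the group $K_2^\times$ by $K_1^\times$ and the units has
rational rank at most $1$. This is the valuation inequality; see
\cite[\S3]{dmm} and \cite[\S5]{tconv}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{integrate}]
By Tonelli's theorem and the monotonicity of the integral, we may assume
that $l=1$ and that $\phi=f$ is definable. The set of $t$ for which
$f(t,\cdot)$ is infinite on an interval is definable, and for other $t$ it
is infinite at only finitely many points. So we may assume that $f$ is
finite. Fix $\eta\in(0,1)$. For definable $F:\R^{m+1}\to\R$, let $A_F$ be
the set where $\partial_xF$ exists and $|\partial_xF-f|\le\eta f$.

It suffices to find $F_1,\dots,F_N$ such that, for each $t$, all but
finitely many $x$ have $(t,x)\in\bigcup_jA_{F_j}$. To see this, take a
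cell decomposition compatible with the sets $A_{F_j}$, with each $F_j$ of
class $C^1$ on each cell. A cell whose fibers are intervals
$(\alpha(t),\beta(t))$ lies in some $A_{F_j}$. The definable quantity
$F_j(t,\beta(t)-)-F_j(t,\alpha(t)+)$ then lies between $1-\eta$ and
$1+\eta$ times the integral of $f$ over the fiber. Summing over the cells
gives the required approximation.

\emph{Passage to a differential field.}
Suppose that no such finite family exists. By the compactness theorem,
some elementary extension contains a point $(t,x)$ which lies in no $A_F$
and has $x\ne\theta(t)$ for every definable function $\theta$. Let $K$ be
the field of all the values $\theta(t)$, and $L$ the field of all the
values $F(t,x)$. Since $x\notin K$, o-minimality shows that any property
of $x$ definable over $K$ holds on an open interval around $x$ with
endpoints in $K\cup\{\pm\infty\}$. Such an interval contains a point of
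$K$. In particular, $F(t,x)'=\partial_xF(t,x)$ is a well defined
derivation of $L$, with $x'=1$, which vanishes on $K$.

Write $f$ for $f(t,x)$. It is nonzero because $(t,x)\notin A_0$. We shall
find $G\in L$ such that $G'/f$ is a unit. After multiplying $G$ by a real
number, $G'/f-1$ is then infinitesimal. This puts $(t,x)$ in some $A_F$,
which is the desired contradiction.

Call $a\in L^\times$ \emph{essential} if it is not the product of an
element of $K$ and a unit, and write $a^\dagger=a'/a$. We claim:
\begin{equation}\label{small}
\text{if $a$ is essential and $b$ is bounded, then $a^\dagger\ne0$ and
$b'/a^\dagger$ is infinitesimal.}
\end{equation}
Otherwise $|b|\le C$ and $|b'|\ge c|a^\dagger|$ for some real $C,c>0$. The
functions representing $a$ and $b$ satisfy these inequalities on an
interval $I$ as above. We may assume that on $I$ they are $C^1$, that $a$
does not vanish, and (changing the sign of $b$ if needed) that $b'\ge0$.
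Both functions $b\pm c\log|a|$ are then nondecreasing on $I$, so $\log|a|$
varies by at most $2C/c$ there. Thus $a$ is a unit times its value at a
point of $I\cap K$. That value lies in $K$, a contradiction. This proves
(\ref{small}).

\emph{A subfield of finite rank.}
By (F2) there are $y_1=x,y_2,\dots,y_r\in L$ with the following property.
Let $J_i$ be the closure of $K\cup\{y_1,\dots,y_i\}$ under
$\Ran$-definable functions. Then each $y_{i+1}$ is the exponential or the
logarithm of an element of $J_i$, and $f\in J:=J_r$.

Each $J_i$ is closed under the derivation. This follows by induction from
$(\exp z)'=z'\exp z$, $(\log z)'=z'/z$ and the chain rule. The chain rule
applies to every $\Ran$-definable function. Indeed, on each cell of a
suitable decomposition such a function agrees with an $\Ran$-definable
$C^1$ function on an open set, and its argument stays in one cell on an
interval around $x$. By (F3), among any $r+1$ nonzero elements of $J$
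there is a product with integer exponents, not all zero, which is not
essential.

\emph{The antiderivative.}
If $f$ is a unit times $c\in K$, take $G=cx$. Otherwise $J$ has essential
elements. We claim that one of them, $a$, is such that $b^\dagger/a^\dagger$
is not infinitesimal for any essential $b\in J$. If not, there are
essential $a_1,\dots,a_{r+1}\in J$ with each
$a_{i+1}^\dagger/a_i^\dagger$ infinitesimal. Choose a relation
$\prod_ia_i^{k_i}=cv$ with $c\in K$ and $v$ a unit, and let $j$ be the
least index with $k_j\ne0$. Then $v^\dagger/a_j^\dagger$ differs from
$k_j$ by an infinitesimal. This contradicts (\ref{small}), since $v$ and
$1/v$ are bounded.

With this $a$, put $g=f/a^\dagger\in J$. If $g$ is a unit times $c\in K$,
take $G=c\log|a|$. Otherwise $g$ is essential, so
$b=a^\dagger/g^\dagger$ is bounded. Take $G=gb$. Then
$$G'=ga^\dagger+gb'=f\,(1+b'/a^\dagger),$$
and $G'/f$ is a unit by (\ref{small}).
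\end{proof}

For a tame machine, it follows that $\eps(w)$,
$\mu(E_{w_1}\cup\dots\cup E_{w_N})$ and $\mu(E_{w_1}\cap\dots\cap E_{w_N})$
are nearly definable. We first apply this to the overlap distribution.

\begin{lemma}\label{regvar}
For a tame machine, the limits
$$\lambda=\lim_{t\to0}\frac{\log H(t)}{\log t}
=\lim_{n\to\infty}\frac{\log(1/m_n)}{\log n}$$
exist in $[0,\infty]$ and agree. If $\lambda<\infty$, then
$H(at)/H(t)\to a^\lambda$ as $t\to0$ for every $a>0$, and the machine is
doubling. If $\lambda=\infty$, then $H(4t)/H(t)\to\infty$.
\end{lemma}
\begin{proof}
For $0<\eta\le1$ choose a definable $\tilde\eps$ with
$\tilde\eps\le\eps\le(1+\eta)\tilde\eps$. The function
$\tilde H(t)=\pi(\tilde\eps\le t)$ is nearly definable, and
\begin{equation}\label{sandwich}
\tilde H(t/(1+\eta))\le H(t)\le\tilde H(t).
\end{equation}
For $a>1$, the ratio $\tilde H(at)/\tilde H(t)$ has a limit
$\ell\in[1,\infty]$. Multiplying these ratios along a geometric
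progression and using monotonicity, we get
$\log\tilde H(t)/\log t\to\log\ell/\log a$. By (\ref{sandwich}) the same
holds for $H$. So this limit is a number $\lambda$ independent of $a$ and
$\eta$, and $\ell=a^\lambda$.

If $\lambda<\infty$, letting $\eta\to0$ in (\ref{sandwich}) gives
$H(at)/H(t)\to a^\lambda$. Since $H$ is positive and monotone, the machine
is doubling, and Lemma \ref{tails}(a) gives the limit for $m_n$. If
$\lambda=\infty$, then $H(4t)/H(t)\ge\tilde H(2t)/\tilde H(t)\to\infty$,
and $m_n\le H(n^{-1/2})+e^{-\sqrt n}$ decays faster than any power of $n$.
\end{proof}

\section{$\lambda<\infty$}\label{finite}

In this section the machine is tame and $\lambda<\infty$, so Lemma
\ref{tails} applies. Fix a definable $\tilde\eps$ with
$\tilde\eps\le\eps\le2\tilde\eps$, and put $c_n=\pi(\tilde\eps\le1/n)$.
Then $h_n\le c_n\le Ah_n$. Fix an integer $k\ge1$. For $R\in[1,\infty]$ let
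$B=\{\tilde\eps\le R/n\}$, and define
$$U_n^R=\frac{\pi(B\cap V_n)}{c_n},\qquad
X_n^R=\frac1{c_n^k}\int_{(B\cap V_n)^k}
n\,\mu(E_{w_1}\cap\dots\cap E_{w_k})\,d\pi^k .$$
We omit the superscript when $R=\infty$. Since $D_n$ is the posterior mass
of the concepts which err on $x_{n+1}$,
\begin{equation}\label{replica}
n\,\E[D_n^k\mid x_1,\dots,x_n]=X_n/U_n^k .
\end{equation}

\begin{lemma}\label{law}
The pair $(U_n,X_n)$ converges in distribution. When $k=1$, the means
$\E U_n$ and $\E X_n$ converge as well.
\end{lemma}
\begin{proof}
First let $R$ be finite. By (\ref{potter}), $\pi(B)/c_n$ is bounded in $n$,
and $n\eps\le2R$ on $B$. So $U_n^R$ and $X_n^R$ are uniformly bounded, and
it is enough to show that their mixed moments converge.

The concepts $w_1,\dots,w_N$ all lie in $V_n$ with probability
$p_{w_1\dots w_N}^n$. With $N=i+jk$ we therefore have
$$\E\big[(U_n^R)^i(X_n^R)^j\big]
=\frac1{c_n^N}\int_{B^N}Q_n\;p_{w_1\dots w_N}^n\,d\pi^N .$$
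Here $Q_n\le(2R)^j$ is a product of $j$ factors, each equal to $n$ times
the measure of an intersection of $k$ error sets. Let
$z=n\,\mu(E_{w_1}\cup\dots\cup E_{w_N})$. On $B^N$ we have
$0\le z\le2RN$, so $p_{w_1\dots w_N}^n=(1-z/n)^n$ differs from $e^{-z}$ by
$o(1)$, uniformly. On this range $e^{-z}$ is a uniform limit of
polynomials. It thus suffices to prove, for each integer $l\ge0$, the
convergence of
$$\frac1{c_n^N}\int_{B^N}Q_n\,z^l\,d\pi^N .$$
This expression makes sense for real $n$. By Lemma \ref{integrate} it is a
nearly definable function of $n$. It is bounded, so it converges.

Now we remove the truncation. Outside $B$ we have $n\eps>R$. Put
$Y=c_n^{-1}\int_{V_n\setminus B}(1+n\eps)\,d\pi$. Then
$\E Y\le Ce^{-R/2}$ by Lemma \ref{tails}(a), and
\begin{equation}\label{truncate}
0\le U_n-U_n^R\le Y,\qquad 0\le X_n-X_n^R\le kU_n^{k-1}Y .
\end{equation}
Since $\E U_n$ is bounded, both differences tend to $0$ in probability as
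$R\to\infty$, uniformly in $n$. Hence $(U_n,X_n)$ is tight, and the mean
of any bounded Lipschitz function of it converges. For $k=1$ the
differences in (\ref{truncate}) are also uniformly small in mean.
\end{proof}

\begin{theorem}\label{sumrule}
For each $k\ge1$ the finite limit $M_k=\lim n\,\E D_n^k$ exists, and
$$\lim_{n\to\infty}ne_n=\sum_{k=1}^\infty\frac{M_k}{k}=\lambda
=\lim_{n\to\infty}na_n .$$
In particular, $ng_n\to\gamma:=M_1\le\lambda$.
\end{theorem}
\begin{proof}
By Lemma \ref{tails}(b), the limit in distribution of $U_n$ is almost
surely positive. So $X_n/U_n^k$ converges in distribution. It is at most
$\langle n\eps\rangle_n$, which is bounded in $L^2$ by Lemma
\ref{tails}(c). Its mean therefore converges, and (\ref{replica}) shows
that $M_k$ exists.

We have $L_n=\sum_{k\ge1}D_n^k/k$, and we must bound the tail of this
series uniformly in $n$. If $L_n\le u$, then $D_n\le1-e^{-u}$. So for
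$u\ge\log4A$, parts (c) and (d) of Lemma \ref{tails} give
\begin{align*}
n\,\E\sum_{k>l}\frac{D_n^k}{k}
&\le e^u(1-e^{-u})^l\,ng_n+n\,\E\big[L_n\mathbf 1\{L_n>u\}\big]\\
&\le Ce^u(1-e^{-u})^l+C(1+u)e^{-cu}.
\end{align*}
Choosing first $u$ and then $l$ large makes this arbitrarily small. Hence
$ne_n$ converges to the finite number $\sum_kM_k/k$.

We identify the limit by summing. By Lemmas \ref{tails}(b) and
\ref{regvar},
\begin{equation}\label{telescope}
\sum_{j=2}^{n-1}e_j=\E\log Z_2-\E\log Z_n=\log(1/h_n)+O(1)
=(\lambda+o(1))\log n .
\end{equation}
So the limit is $\lambda$.

Finally, $na_n=\E X_n/\E U_n$ with $k=1$, and $\E U_n\ge1/(4A)$. By Lemma
\ref{law}, $na_n$ has a finite limit. Since
$\sum_{j<n}\log(1-a_j)=\log m_n$, that limit is $\lambda$.
\end{proof}

\section{$\lambda=\infty$}\label{infinite}

In this case $Z_n$ need not be comparable to its mean, and we argue
differently.

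\begin{theorem}\label{diverge}
For a tame machine with $\lambda=\infty$, we have $ne_n\to\infty$.
\end{theorem}
\begin{proof}
Suppose that $(n+1)e_n\le C$ for some $C>0$ and infinitely many $n$, and
consider only those $n$. Let $Z'_{n+1}$ be computed from an independent
sample. Pass from one sample to the other by replacing the inputs one at a
time. Each replacement is a deletion followed by an insertion, and each of
these changes the logarithm of the mass by an amount distributed as $L_n$.
Thus
\begin{equation}\label{spread}
\E|\log Z'_{n+1}-\log Z_{n+1}|\le2(n+1)e_n\le2C .
\end{equation}

Let $t=4C/n$. Since $g_n\le C/n$, with probability at least $1/2$ we have
$\langle\eps\rangle_n\le t/2$. The posterior then gives mass at least
$1/2$ to $\{\eps\le t\}$, so that $Z_{n+1}\le Z_n\le2H(t)$.

On the other hand, consider the fraction of $\{\eps\le4t\}$ which survives
the second sample. It lies in $[0,1]$ and has mean at least
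$(1-4t)^{n+1}$. For large $n$ this mean is at least $2c$, where
$c=e^{-16C}/4$. So $Z'_{n+1}\ge cH(4t)$ with probability at least $c$. The
two samples are independent, and (\ref{spread}) gives
$$\frac c2\,\log\frac{cH(4t)}{2H(t)}\le2C .$$
This contradicts Lemma \ref{regvar} as $n\to\infty$.
\end{proof}

\section{Nested concepts and independent concepts}\label{range}

The limit of $ne_n$ depends only on the overlap distribution. The limit of
$ng_n$ depends on the joint overlaps too. At one extreme is an asymptotic
form of the independence hypothesis of \cite{rivin}.

\begin{definition}\label{indep}
The concepts are \emph{asymptotically independent} if, for every $R\ge1$,
we have $n\,\E|p_{vw}-p_vp_w|\to0$, where $v$ and $w$ are drawn
independently from the prior conditioned on $\eps\le R/n$.
\end{definition}

\begin{theorem}\label{bounds}
For a tame machine with $\lambda<\infty$, we have
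$\gamma\ge\lambda/(1+\lambda)$. Also, $\gamma=\lambda$ if and only if the
concepts are asymptotically independent.
\end{theorem}
\begin{proof}
In Lemma \ref{record}, $nT_n$ converges in distribution to an exponential
variable of mean $1$. By Lemma \ref{regvar}, the inner integral tends in
probability to $\int_0^1(1-a^\lambda)\,da=\lambda/(1+\lambda)$. Fatou's
lemma gives the first assertion.

The $M_k$ are nonincreasing, so by Theorem \ref{sumrule} we have
$\gamma=\lambda$ exactly when $M_2=0$. Take $k=2$ in Section \ref{finite}.
By the first paragraph of the proof of that theorem, $M_2=0$ exactly when
$X_n\to0$ in probability. By (\ref{truncate}) and the boundedness of
$X_n^R$, this holds exactly when $\E X_n^R\to0$ for every finite $R$.

For large $n$, the survival probability $p_{vw}^n$ is bounded below on
$B^2$ by a positive constant depending on $R$. So $\E X_n^R$ is comparable
to the average of $n\,\mu(E_v\cap E_w)$ over $B^2$. The sets
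$\{\eps\le R/n\}\subseteq B\subseteq\{\eps\le2R/n\}$ have comparable
measures, and on them
$$p_{vw}-p_vp_w=\mu(E_v\cap E_w)-\eps(v)\eps(w)
=\mu(E_v\cap E_w)+O(n^{-2}).$$
This proves the equivalence.
\end{proof}

\begin{theorem}\label{attain}
If $0<\lambda<\infty$ and $\lambda/(1+\lambda)\le\gamma\le\lambda$, then
some tame machine has the constants $\lambda$ and $\gamma$.
\end{theorem}
\begin{proof}
Let the inputs be uniform on $[0,2)$, and regard $[1,2)$ as a circle. A
concept is a pair $(s,z)$, where $s$ has distribution function $s^\lambda$
on $[0,1]$, and $z$ is independent and uniform on the circle. Fix
$\theta\in[0,1]$. Let the error set of $(s,z)$ be the union of
$[0,\theta s)$ and the arc of length $(1-\theta)s$ starting at $z$. This
machine is tame. It has $\eps=s/2$, and $h_n=(2/n)^\lambda$ for $n\ge2$.

Put $y=n\eps$. The smallest input, multiplied by $n/2$, converges in
distribution to an exponential variable $T$ of mean $1$. For fixed $y$,
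consider the fraction of $z$ whose arc contains no input. Its mean tends
to $e^{-(1-\theta)y}$. Its second moment tends to $e^{-2(1-\theta)y}$,
because two independent arcs are disjoint with probability tending to $1$.
So this fraction converges in $L^2$. Large values of $y$ are negligible by
Lemma \ref{tails}(a). Hence, jointly for $i=0,1$,
\begin{equation}\label{profile}
\frac1{h_n}\int_{V_n}(n\eps)^i\,d\pi\longrightarrow
I_i=\int_0^\infty\mathbf 1\{\theta y<T\}\,e^{-(1-\theta)y}\,
\lambda y^{\lambda-1+i}\,dy
\end{equation}
in distribution. By Lemma \ref{tails}(c), $\gamma=\E[I_1/I_0]$.

We have $I_1/I_0\le\min(T/\theta,\lambda/(1-\theta))\le2T+2\lambda$, so
$\gamma$ is continuous in $\theta$. It equals $\lambda$ at $\theta=0$,
and $\lambda/(1+\lambda)$ at $\theta=1$, where the concepts are nested.
\end{proof}

Lemma \ref{regvar} and Theorems \ref{sumrule}, \ref{diverge},
\ref{bounds} and \ref{attain} together prove Theorem \ref{main}. The same
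construction shows that tameness cannot simply be dropped, even when the
overlap distribution is as regular as possible.

\begin{theorem}\label{wild}
There is a machine whose error sets are intervals or arcs and whose
overlaps are uniform on $[1/2,1]$, such that
$\sum_{j=2}^{n-1}e_j=\log n+O(1)$ but $ne_n$ has no limit.
\end{theorem}
\begin{proof}
Use the preceding construction with $\lambda=1$, but let $\theta$ depend
on $s$. Put $s_j=2^{-j^2}$. Set $\theta=1$ on the intervals
$(s_{2j+1},s_{2j}]$, and $\theta=0$ elsewhere. The machine is doubling,
with $h_n=2/n$, so the first two equalities of (\ref{telescope}) hold.
They give the estimate for the sum, and show that $1$ is the only possible
limit of $ne_n$.

Fix $r>0$, and let $n=\lfloor2r/s_{2j}\rfloor$ with $j\to\infty$. For
fixed $y=ns/2>0$, we eventually have $\theta=1$ if $y<r$, and $\theta=0$
if $y>r$. The argument for (\ref{profile}) shows that $Z_n/h_n$ converges
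in distribution to $\min(T,r)+e^{-r}$. By Lemma \ref{tails}(b),
$$\E\log(Z_n/h_n)\longrightarrow
\Phi(r)=\E\log\big(\min(T,r)+e^{-r}\big).$$
If $ne_n\to1$, then $\E\log(Z_n/h_n)$ changes by $o(1)$ between two values
of $n$ with bounded ratio, and so $\Phi$ is constant. But $\Phi(r)\to0$ as
$r\to0$, while $\Phi(r)\to\E\log T<0$ as $r\to\infty$.
\end{proof}

\section{Large networks compared with small ones}\label{networks}

If Amari's formula applied to all networks, every superfluous weight would
raise the learning curve. For ReLU networks the constants of Theorem
\ref{main} do not change at all.

We consider fully connected ReLU networks with biases and one linear
output. The label records whether the output is positive. An architecture
$\mathcal S$ \emph{contains} an architecture $\mathcal T$ if it has at
least as many hidden layers, and each hidden layer of $\mathcal T$ is no
wider than the corresponding layer of $\mathcal S$, counted from the
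input. We allow $\mathcal T$ to have no hidden layers.

\begin{theorem}\label{relu}
Let $\mu$ have a definable density and bounded support. Let $\mathcal S$
contain $\mathcal T$, and give each a prior with an everywhere positive
definable density. For almost every teacher with architecture
$\mathcal T$, the students $\mathcal S$ and $\mathcal T$ have the same
$\lambda$ and the same $\gamma$. Moreover, $\lambda$ is at most the number
$d_0$ of parameters of $\mathcal T$.
\end{theorem}

The proof combines the embedding by inactive units used in \cite{nw} with
the merging of posteriors, in the manner of Blackwell and Dubins \cite{bd}.

\begin{proof}
Regard classifiers as points of $L^1(\mu)$, and let $\sigma$ and $\tau$ be
their laws under the priors of $\mathcal S$ and $\mathcal T$. We fix a
jointly measurable choice of representatives. By Fubini's theorem, this
choice almost surely does not affect the masses or the posteriors.

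We first show that $\tau\ll\sigma$. Write the output of $\mathcal T$ as
$f_w(x)+b$, where $b$ is the output bias, and restrict $w$ to a bounded
set. Inside $\mathcal S$ select a copy of $\mathcal T$, followed by a chain
consisting of one unit in each additional layer. Write the parameters of
$\mathcal S$ as $(w,\beta,v)$, where $\beta$ is its output bias. Choose
positive weights along the chain. Then choose the biases layer by layer,
so large on the chain that its units are always active, and so negative on
the unselected units that they never are. Since the inputs are bounded,
this works for a nonempty open set of $v$.

For such $v$ the output of $\mathcal S$ is $a(v)f_w(x)+c(v)+\beta$ with
$a(v)>0$. Its classifier is that of $\mathcal T$ at the parameter
$(w,(c(v)+\beta)/a(v))$, which is an invertible affine function of
$(w,\beta)$. By Fubini's theorem, a set of positive $\tau$-measure has
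positive $\sigma$-measure. In particular, $\tau$-almost every teacher lies
in the support of both measures, so Theorem \ref{main} applies to both
students.

Let $\varphi=d\tau/d\sigma$, and let $\langle\cdot\rangle_n$ be the
posterior of $\mathcal S$. Suppose for a moment that the teacher $\xi$ is
drawn from $\sigma$. Then $\langle\cdot\rangle_n$ is the conditional law
of $\xi$ given $n$ labelled examples. By the law of large numbers, the
whole sequence of examples determines $\xi$. So martingale convergence
gives $\langle|\varphi-r|\rangle_n\to|\varphi(\xi)-r|$ almost surely for
each rational $r$, and hence
$$\langle|\varphi-\varphi(\xi)|\rangle_n\to0 .$$
This therefore holds almost surely for $\tau$-almost every fixed teacher,
and we may also assume $0<\varphi(\xi)<\infty$. For such a teacher,
$Z_n^{\mathcal T}/Z_n^{\mathcal S}=\langle\varphi\rangle_n\to\varphi(\xi)$,
and the total variation distance between the two posteriors tends to $0$.

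For any tame machine, $\log(1/Z_n)/\log n\to\lambda$ in probability. This
follows from Lemma \ref{tails}(b) if $\lambda<\infty$, and from Markov's
inequality otherwise. Hence the two values of $\lambda$ agree.

The label which $\mathcal T$ gives to an input is determined by the signs
of a bounded number of polynomials of bounded degree in its $d_0$
parameters. By Warren's bound on sign patterns (in the form given in
\cite{gj}), $\mathcal T$ labels $n$ inputs in $O(n^{d_0})$ ways. For a
teacher drawn from $\tau$ and any $\delta>0$, it follows that
$\PP(Z_n^{\mathcal T}\le n^{-d_0-\delta})=O(n^{-\delta})$. Thus
$\lambda\le d_0$ for almost every teacher.

Since $\lambda$ is finite, Lemma \ref{tails}(c) makes $n\eps$ uniformly
integrable for both Gibbs learners. Their posteriors merge in total
variation, so the two values of $\gamma$ agree.
\end{proof}

For instance, take uniform inputs on $[0,1]^q$, and a half-space teacher
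whose boundary meets the interior of the cube. Up to scaling of its
weights, the perceptron is a regular machine with $q$ parameters, so with
a standard Gaussian prior it has $\lambda=q$. Hence a ReLU network of any
fixed width and depth has $e_n\sim q/n$ for almost every such teacher.

When $q=1$, the version space of the perceptron is asymptotically an
interval of thresholds extending $T_1/n$ and $T_2/n$ to the two sides of
the teacher, where $T_1$ and $T_2$ are independent exponential variables
of mean $1$. This gives
$$\gamma=\E\,\frac{T_1^2+T_2^2}{2(T_1+T_2)}=\frac23 .$$
So a random interpolating ReLU network of any fixed size learns almost
every threshold with error asymptotic to $2/(3n)$. The annealed
approximation predicts $1/n$, and the lower bound of Theorem \ref{main} is
$1/(2n)$.

\end{document}
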